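# BOUNDARY TRAPS FOR THE BODY INTERSECTING WALK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nearest-neighbour walk on the cubes of side $\delta$ that meet a convex body in $\mathbb R^n$, for large $n$ and a polynomially fine grid. For bodies within a factor $1+\varepsilon$ of a ball, with $\varepsilon$ small, the boundary adds $\exp(\Theta(\varepsilon^3n/\ln(1/\varepsilon)))$ to the relaxation time in the worst case, up to polynomial factors. For polynomially rounded bodies that are unions of balls of radius $\rho$, with $\rho$ at least a large multiple of $\sqrt n\,\delta$, the corresponding term is $\exp(\Theta(n^2\delta^2/\rho^2))$. The examples use the uniform density. The upper bounds allow log-concave densities whose logarithm has a polynomially bounded Lipschitz constant.

## 1. Introduction

Frieze, Kannan and Polson [4] analysed a Metropolis walk on the grid cubes that meet a convex body $K$. Their Theorem 1 applies to every body, but its bound on the distance to the steady state has a term, due to the boundary cubes, that does not decay with time. Their Theorem 2 removes this term under further hypotheses, chiefly that the union of the cubes is star-shaped. We ask how far such a result can extend.

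It does not extend even to bodies very close to a ball. Their boundary can hold a set of cubes that the walk needs exponentially long to leave. We construct such traps and prove that their depth is optimal, up to the constant in the exponent. We then do the same for bodies whose boundary has bounded curvature.

**The random walk.** Let $B$ be the Euclidean unit ball and $Q=[-\frac12,\frac12]^n$. A *grid of mesh $\delta$* consists of the closed cubes $x+\delta Q$, where $x$ ranges over a translate of $\delta\mathbb Z^n$. Let $C$ be the set of centres of the cubes that meet $K$, and let $F$ be positive and log-concave on $\mathbb R^n$. Write $x\sim y$ if $x,y\in C$ and $|x-y|=\delta$. The *body intersecting walk* moves from $x$ to each $y\sim x$ with probability $\frac1{2n}\min\{1,F(y)/F(x)\}$, and otherwise stays at $x$.

The relaxation time $\tau$ is the reciprocal of the gap between its two largest eigenvalues. With $F_{xy}=\min\{F(x),F(y)\}$ and each edge counted once,

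$$
\tau=2n\sup_{\phi\text{ nonconstant}}\frac{\min_a\sum_{x\in C}(\phi(x)-a)^2F(x)}{D(\phi)},\qquad D(\phi)=\sum_{x\sim y}F_{xy}(\phi(x)-\phi(y))^2. \tag{1}
$$

Our upper bounds assume that $\ln F$ is $M$-Lipschitz on $2RB$ in the Euclidean norm and that, for some number $m$,

$$
rB\subseteq K\subseteq RB,\qquad m\ge\max\{n,\,R/r,\,MR\},\qquad \delta\le R/m^{10}. \tag{2}
$$

They hold for every position of the grid. Throughout, $c$ and $\varepsilon_0$ are small positive absolute constants, $A$ is a large one, and $n$ exceeds a sufficiently large absolute constant.

**THEOREM 1.** *Let $0<\varepsilon\le\varepsilon_0$ and $\Lambda=\varepsilon^3n/\ln(1/\varepsilon)$.*

(a) *There is a convex body $B\subseteq K\subseteq(1+\varepsilon)B$ such that, for $F\equiv1$, every $\delta\le n^{-3}$ and every grid of mesh $\delta$,*

$$\tau\ge n^{-4}e^{c\Lambda}. \tag{3}$$

(b) *If* (2) *holds and $R\le(1+\varepsilon)r$, then*

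$$\tau\le nR^2/\delta^2+m^Ae^{A\Lambda}. \tag{4}$$

Call $K$ *$\rho$-smooth* if $K=K_0+\rho B$ for some compact convex set $K_0$.

**THEOREM 2.** *Let $\rho\ge A\sqrt n\,\delta$.*

(a) *Suppose that $\rho\le n\delta$ and $r\ge n^3\delta$. For each grid of mesh $\delta$ there is a $\rho$-smooth body, lying between concentric balls of radii $r$ and $2n^2r$, such that for $F\equiv1$,*

$$\tau\ge n^{-4}\exp(cn^2\delta^2/\rho^2). \tag{5}$$

(b) *If* (2) *holds and $K$ is $\rho$-smooth, then*

$$\tau\le nR^2/\delta^2+m^A\exp(An^2\delta^2/\rho^2). \tag{6}$$

**COROLLARY 1.** *Let $F\equiv1$ and $n\to\infty$, and take the worst case over bodies and grid positions.*

(a) *For $B\subseteq K\subseteq(1+\varepsilon)B$, $\varepsilon\le\varepsilon_0$ and $\delta=n^{-10}$, the relaxation time is polynomial in $n$ if and only if $\varepsilon=O\big(n^{-1/3}(\ln n)^{2/3}\big)$.*

(b) *For $\rho$-smooth bodies with $n^{-3}B\subseteq K\subseteq B$, $\delta=n^{-30}$ and $\rho\ge A\sqrt n\,\delta$, it is polynomial if and only if $\rho/\delta=\Omega(n/\sqrt{\ln n})$.*

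**PROOF.** Apply the theorems with $m=n$ and $m=n^3$, respectively. In each case the condition says that the exponent is $O(\ln n)$. □

**REMARK 1.** The body in Theorem 1(a) is fixed before the grid, so refining or translating the grid does not help. It satisfies hypotheses (1)–(3), (7) and (8) of [4], with $\alpha$ arbitrarily small and $\kappa_1=1+o(1)$. Indeed, $F$ is constant and all the cubes lie in $(1+\sqrt n\,\delta)K$. Thus the star-shapedness hypothesis (6) of [4] cannot be deleted from their Theorem 2.

**REMARK 2.** The first term of (4) and (6) is the estimate $nd^2/(4\delta^2)$ of [4], with $d=2R$. For the walk made lazy, the chi-squared norm used there contracts by a factor $1-1/(2\tau)$ at each step. This holds from any start and leaves no residual term.

Earlier analyses treat the boundary in several ways. Dyer, Frieze and Kannan [2] enlarge the body by a ball of radius of order $n^{3/2}\delta$. Theorem 1 shows that the unmodified walk has no polynomial conductance bound, and Corollary 1 identifies the smoothing radius that is needed. Lovász and Simonovits [9] exempt small sets from the conductance, as does the recent lattice analysis of Zhang [15]. Applegate and Kannan [1] replace the boundary by a damping function.

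Virág [14] studies convex sets of lattice points in fixed dimension, where our exponential factors are constants. Cold-start or spectral gap bounds for general bodies are known for other chains, such as a walk on Whitney cubes [11] and hit-and-run [8]. We know of no earlier determination of either threshold in Corollary 1.

Several ingredients have precedents. The count in Section 3 exploits the dependence of high-dimensional lattice point counts on a shift, which Mazo and Odlyzko [10] studied for balls. The upper bounds use flows, as in Sinclair [13], and randomised rounding, as in Kannan and Vempala [6]. The factor $\ln(1/\varepsilon)$ in (4) comes from the improved concentration of biased coins, for which see Kearns and Saul [7].

Sections 2 and 3 give the examples. Section 4 reduces the upper bounds to three inequalities, which are proved in Sections 5–8.

## 2. Proof of (3): A trap in a nearly round body

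For $U\subseteq C$, let $\partial U$ be the set of points of $U$ with a neighbour in $C\setminus U$. If $F\equiv1$ and $0<|U|\le|C|/2$, then taking $\phi=1_U$ in (1) gives

$$\tau\ge\frac{|U|}{2|\partial U|}. \tag{7}$$

Since $\tau\ge\frac12$ always, we may assume that $\varepsilon\ge n^{-1/3}$. Put $b=\sqrt{\varepsilon n}$, write $y^+$ and $y^-$ for the coordinatewise positive and negative parts of $y$, and define

$$
\Sigma_N=\Big\{y\ge0:\sum_iy_i\le N\Big\},\qquad W_N=\Big\{y:\sum_iy_i+b|y^-|\le N\Big\}.
$$

The set $W_N$ is convex and all its normals are close to the diagonal. We show that the walk nevertheless has difficulty leaving the simplex $\Sigma_N$.

**LEMMA 1.** *Consider the grid of cubes $\prod_i[x_i-\theta_i,\,x_i-\theta_i+1]$, $x\in\mathbb Z^n$, where $\frac1{18}\le\theta_i\le1$. Let $20n/\varepsilon\le N\le40n/\varepsilon$. If $\Sigma_N\subseteq K\subseteq W_N$ and $K$ contains a ball of radius $n^3$, then* (3) *holds.*

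**PROOF.** Index the cubes by $x\in\mathbb Z^n$, and put

$$p(x)=\sum_i(x_i-\theta_i)^+,\qquad z(x)=|\{i:x_i\le0\}|.$$

For $\lambda\in[\varepsilon/50,\varepsilon/16]$, take independent nonnegative integers $x_i$ with
$$\Pr(x_i=j)=e^{-\lambda(j-\theta_i)^+}/Z_i.$$
Here $Z_i\ge1/\lambda$. Let $Z=\prod_iZ_i$.

As $\lambda\to0$, the first three moments of $\lambda(x_i-\theta_i)^+$ converge to those of a standard exponential variable, uniformly in $\theta_i$. By continuity we can therefore fix $\lambda$ in the given interval so that $\mathbb Ep(x)=N$. The Berry–Esseen theorem for independent summands gives an absolute constant $A_0$ with

$$\Pr(N-A_0/\lambda\le p(x)\le N)\ge2/\sqrt n.$$

Also,
$$\Pr(z(x)>\varepsilon n/4)\le e^{-\varepsilon n/4}(1+2\lambda)^n\le e^{-\varepsilon n/8}\le1/\sqrt n.$$
Each point with $p(x)\ge N-A_0/\lambda$ has probability at most $e^{A_0-\lambda N}/Z$. Hence

$$|\{x\ge0:\ p(x)\le N,\ z(x)\le\varepsilon n/4\}|\ge Ze^{\lambda N}/n. \tag{8}$$

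Each cube counted in (8) contains the point $(x-\theta)^+\in\Sigma_N$, and so belongs to $C$.

Set $\kappa=\lambda b/72$, $\Gamma=3\ln(1/\lambda)$ and $E=\kappa^2/\Gamma$. Then $E$ is within absolute constant factors of $\Lambda$. The trap is

$$U=\{x\in C:\ z(x)\le\varepsilon n/4,\ |x^-|\le\kappa/\Gamma\}.$$

It contains the set in (8).

Let $x\in U$, and let $y\in K$ lie in its cube. The vector $y^-$ has at most $b^2/4$ nonzero coordinates, so $\sum_iy_i^-\le b|y^-|/2$. If $x_i<0$, then $y_i^-\ge|x_i|-1+\theta_i\ge|x_i|/18$. Since $y\in W_N$, it follows that $p(x)+b|x^-|/36\le N$. Using $|x^-|\le\kappa/\Gamma$, we get

$$\lambda p(x)+\Gamma|x^-|^2+\kappa|x^-|\le\lambda N\qquad(x\in U). \tag{9}$$

All coordinates of points of $U$ lie in $[-n,n^2]$. As $K$ contains a cube of side $2n^{5/2}$, we have $|U|\le|C|/2$.

A point of $\partial U$ has either $|x^-|>\kappa/\Gamma-1$ or $z(x)>\varepsilon n/4-1$. For small $\varepsilon_0$,

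$$\sum_{x\in\mathbb Z^n}e^{-\lambda p(x)-\Gamma|x^-|^2}\le\prod_i(Z_i+2\lambda^3)\le Ze^{2\lambda^4n}\le Ze^{E/4}.$$

By (9) and $\kappa=\sqrt{E\Gamma}\le E/4+\Gamma$, the number of points of the first kind is at most

$$Ze^{\lambda N}e^{E/4-E+\kappa}\le Ze^{\lambda N}\lambda^{-3}e^{-E/2}.$$

Inserting a factor $e^{z(x)}$ in the same sum bounds the number of the second kind by

$$e^{\lambda N+1-\varepsilon n/4}\prod_i(Z_i+e-1+2e\lambda^3)\le Ze^{\lambda N}e^{1-\varepsilon n/8}.$$

Since $\lambda^{-3}\le50^3n$, comparison with (8) gives $|\partial U|/|U|\le n^3e^{-c\Lambda}$. Now apply (7). □

To handle all grids at once, we cut many traps into one ball.

Split the coordinates into $\lceil n/4\rceil$ blocks of size at most four. A *label* is a pair $(\sigma,\omega)$, where $\sigma\in[2^{-n},n^{-3}]$ is a power of two and $\omega\in\{0,\sigma/9,\dots,8\sigma/9\}^n$ is constant on each block. There are at most $n9^{\lceil n/4\rceil}\le1.8^n$ labels. A Hamming ball of radius $n/100$ has at most $2^{0.09n}$ points. We can therefore assign sign vectors $s\in\{\pm1\}^n$ greedily to the labels, so that any two differ in at least $n/100$ places.

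Let $t=1+0.6\varepsilon$ and $u=(1,\dots,1)/\sqrt n$. Each label gives a point $\xi\in\mathbb R^n$ the Euclidean coordinates

$$y_i=s_i\xi_i-t/\sqrt n-\omega_i.$$

In these coordinates form $\Sigma_N$ and $W_N$ with $N=40n\sigma/\varepsilon$. Note that $N\le1/n$ and $|\omega|\le1/n$. Let $K$ be the intersection of $(1+\varepsilon)B$ with the sets $W_N$ of all the labels.

Each $W_N$ contains the cone $\{y:\langle y,u\rangle+\sqrt\varepsilon\,|y|\le0\}$. This cone contains the ball about $-tu$ of radius
$$t\sqrt{1-\varepsilon}\ge1+\varepsilon/20\ge1+|\omega|.$$
The origin $\xi=0$ has coordinates $-tu-\omega$, so $B\subseteq K$.

A point $\xi$ of a label's simplex is within $2/n$ of $ts/\sqrt n$, so it lies in $(1+\varepsilon)B$. Its coordinates $y'$ for any other label satisfy $\langle y',u\rangle\le-0.02t+3/n\le-0.01$ and $|y'|\le3$. For small $\varepsilon_0$ it therefore lies in that label's cone. Thus $K$ contains every simplex.

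Now take any grid with $2^{-n}\le\delta\le n^{-3}$, and choose $\sigma\in(\delta/2,\delta]$. In a label's coordinates, the grid hyperplanes are $y_i\in\delta(\mathbb Z-\theta_i)$, where $\theta_i\in(0,1]$ depends on the label only through $s_i$ and $\omega_i$. The nine possible values of $\omega_i$ are more than $\delta/18$ apart modulo $\delta$. So, for each $i$ and each sign $s_i$, at most one of them gives $\theta_i<1/18$.

A block thus excludes at most eight values, and some $\omega$ has all $\theta_i\ge1/18$ whatever its sign vector. After scaling by $1/\delta$, Lemma 1 applies to the label $(\sigma,\omega)$.

Finally, suppose that $\delta<2^{-n}$. The union of the cubes lies between $B$ and $(1+2\varepsilon)B$. Hence the variance of $x_1$ on $C$ is at least
$$(1+2\varepsilon)^{-n}/(n+2)-\delta^2/12\ge2^{-n}.$$
Taking $\phi(x)=x_1$ in (1) gives $\tau\ge2^n$. This completes the proof of (3).

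## 3. Proof of (5): A trap in a smooth body

By scaling and translation, take the centres to be $\mathbb Z^n$. Write points as $(y_0,y)$ with $y\in\mathbb R^{n-1}$. Put $\sigma=9\rho/\sqrt n$, so that $9A\le\sigma\le9\sqrt n$, and let

$$\psi(s)=\sigma^{-2}\big(s^2+\tfrac1{20}\cos^2\pi s\big).$$

This function is even and satisfies $\sigma^{-2}\le\psi''\le3\sigma^{-2}$. With $\alpha=1/(20\sigma^2)$, define

$$
\begin{aligned}
Z_0&=\sum_{j\in\mathbb Z}e^{-\psi((|j|-1/2)^+)}=e^{-\alpha}+\sum_{j\in\mathbb Z+1/2}e^{-j^2/\sigma^2},\\
Z_1&=\sum_{j\in\mathbb Z}e^{-\psi(|j-1/2|-1/2)}=e^{-\alpha}\Big(1+\sum_{j\in\mathbb Z}e^{-j^2/\sigma^2}\Big).
\end{aligned}
$$

By Poisson summation, both Gaussian sums equal $\sigma\sqrt\pi\,(1+O(e^{-\pi^2\sigma^2}))$. Thus $Z_1\le e^{-\alpha/2}Z_0$ when $A$ is large.

Under the distribution defined by the terms of $Z_0$, the variable $\psi((|j|-\frac12)^+)$ has bounded variance, and its mean tends to $\frac12$ as $\sigma\to\infty$. Consider a sum of $n-1$ independent copies. By Chebyshev's inequality and the pigeonhole principle, there is an integer $E\in[n/4,n]$ such that the sum lies in $(E-1,E]$ with probability at least $1/(2n)$. Consequently

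$$\Big|\Big\{x\in\mathbb Z^{n-1}:\sum_i\psi((|x_i|-\tfrac12)^+)\le E\Big\}\Big|\ge\frac{e^{E-1}Z_0^{n-1}}{2n}. \tag{10}$$

Let $w_i=y_i-y_0/(2n)$ and $G(y_0,y)=\sum_i\psi(w_i)$. The set $Y=\{G\le E\}$ is a cylinder with axis $a=(1,\frac1{2n},\dots,\frac1{2n})$. Its cross-section $P=\{w:\sum_i\psi(w_i)\le E\}$ contains $0$ and lies in $\{|w|\le\sigma\sqrt n\}$.

The gradient of $G$ is $4\sigma^{-2}$-Lipschitz. On $\partial Y$ we have $|w|^2\ge\sigma^2E-n/20\ge\sigma^2n/5$, so $|\nabla G|\ge\sqrt{n/5}/\sigma$. By the quadratic upper bound for $G$, each boundary point lies in a ball contained in $Y$ of radius $\sigma^2|\nabla G|/4\ge\rho$. Since $Y$ is the convex hull of its boundary, $Y=Y_0+\rho B$, where $Y_0=\{\xi:\xi+\rho B\subseteq Y\}$.

Define

$$K_1=(Y_0\cap\{|y_0|\le3n\})+\rho B,\qquad K=\operatorname{conv}\big(K_1\cup(n^2ra+rB)\big).$$

Then $K$ is $\rho$-smooth and lies between the balls of radii $r$ and $2n^2r$ about $n^2ra$. Since $\rho\le n$,
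$$Y\cap\{y_0=0\}\subseteq K_1\subseteq Y\cap\{|y_0|\le4n\}.$$
Let $U=\{(x_0,x)\in C:x_0\le n\}$. It contains $(0,x)$ for every $x$ counted in (10).

Write a point of $K$ with $y_0\le n+\frac12$ as $(1-s)\xi+s\xi'$, with $\xi\in K_1$ and $\xi'\in n^2ra+rB$. Then $s(n^2-1)r\le6n$, so $sr\le7/n$. The $w$-vector of $\xi'$ has norm at most $2r$. Hence the $w$-vector of our point is within $14/n$ of $P$. In particular, all coordinates in $U$ are $O(n)$, and $|U|\le|C|/2$.

A point of $\partial U$ has the form $(n,x)$. If $(y_0,y)\in K$ lies in its cube, then $(y_i-\frac12)_i$ is within $14/n+1/(4\sqrt n)\le1/\sqrt n$ of $P$. Within that distance of $P$, the gradient of $\sum_i\psi(w_i)$ has norm at most $\sqrt n$. Therefore

$$\sum_i\psi(|x_i-\tfrac12|-\tfrac12)\le\sum_i\psi(y_i-\tfrac12)\le E+1,$$

and so $|\partial U|\le e^{E+1}Z_1^{n-1}$. Now (7) and (10) give $\tau\ge e^{\alpha(n-1)/2}/(4e^2n)$. Since $\alpha=n/(1620\rho^2)$, this proves (5).

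## 4. Reduction to the boundary layer

From now on assume (2), and scale so that $\delta=1$. Then $R\ge m^{10}$ and $M\le m^{-9}$. Let

$$g(y)=\max_{|\xi|=1}\Big(\langle\xi,y\rangle-\max_{p\in K}\langle\xi,p\rangle\Big),\qquad h(x)=-\min_{y\in x+Q}g(y).$$

Here $g$ is the signed distance to $\partial K$, negative inside $K$. It is convex and $1$-Lipschitz. We call $h(x)$ the *depth* of $x$. It too is $1$-Lipschitz, and a grid centre $x$ belongs to $C$ exactly when $h(x)\ge0$.

**LEMMA 2.** *For each $x\in\mathbb R^n$ there is a vector $\nu=\nu(x)$, with $|\nu|\le1$, such that*

$$h(x+\xi)\le h(x)-\langle\nu,\xi\rangle\quad\text{for all }\xi, \tag{11}$$

$$h(x-\operatorname{sgn}(\nu_i)e_i)\ge h(x)\quad\text{whenever }\nu_i\ne0, \tag{12}$$

$$\langle\nu,x\rangle\ge r-h(x). \tag{13}$$

**PROOF.** Let $p$ minimise $g$ on $x+Q$. By the optimality condition, $g$ has a subgradient $\nu$ at $p$ with $\langle\nu,p'-p\rangle\ge0$ for all $p'\in x+Q$. Then $g(p'+\xi)\ge g(p)+\langle\nu,\xi\rangle$, which gives (11).

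If $\nu_i\ne0$, then $p_i=x_i-\frac12\operatorname{sgn}\nu_i$. So $p$ also lies in the cube centred at $x-\operatorname{sgn}(\nu_i)e_i$, which gives (12). Finally, $\langle\nu,x\rangle\ge\langle\nu,p\rangle\ge g(p)-g(0)\ge r-h(x)$. □

Fix $0<H\le2\sqrt n$, and divide $C$ into

$$S_0=\{0\le h<H\},\qquad S_1=\{H\le h<3\sqrt n\},\qquad I=\{h\ge3\sqrt n\}.$$

Put $S=S_0\cup S_1$ and $T=\lfloor R/m^5\rfloor$. For $f\ge0$ on $C$, write

$$\|f\|_U=\sum_{x\in U}f(x)F(x),\qquad\|\nabla f\|=\sum_{x\sim y}F_{xy}|f(x)-f(y)|.$$

The first of the next three lemmas handles the interior. The second moves mass from $S_0$ to $S_1$, at a cost exponential in $H$. The third moves it on to the interior, except for a part with Gaussian decay in $H$. Balancing these last two effects produces the exponents in the theorems.

**LEMMA 3.** *For every $\phi:C\to\mathbb R$ there is a constant $\bar\phi$ with*

$$\|(\phi-\bar\phi)^2\|_I\le0.42R^2D(\phi). \tag{14}$$

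**LEMMA 4.** *Let $1/m\le\gamma\le1/20$ and $\beta=80\gamma\sqrt n$. Suppose that there are vectors $w(x)$, $x\in S_0$, such that*

(i) $|w(x)|\ge0.9$ *and* $|w(x)-\nu(x)|\le0.1$;

(ii) *the sum of $w_i(x)^2$ over those $i$ with $w_i(x)\nu_i(x)\le0$ is at most $\gamma$;*

(iii) $|w(x)-w(y)|\le\gamma/\sqrt n$ *for adjacent $x,y\in S_0$.*

*Then every $f\ge0$ satisfies*

$$\|f\|_S\le m^3e^{\beta H}\big(\|\nabla f\|+\|f\|_{S_1}\big). \tag{15}$$

**LEMMA 5.** *There is a number $q\ge0$ such that every $f\ge0$ satisfies*

$$\|f\|_{S_1}\le m^5\big(\|\nabla f\|+q\|f\|_C+T^{-1}\|f\|_I\big). \tag{16}$$

*We have $q=0$ if $H=2\sqrt n$, and $q\le e^{-2(H-1)^2}$ if $H\ge1$. Moreover, if $R\le(1+\varepsilon)r$ with $1/n\le\varepsilon\le\varepsilon_0$, and $H=a\eta$ with $\eta=2\sqrt\varepsilon$ and $a\ge1$, then*

$$q\le\eta^{a^2/32}. \tag{17}$$

We first combine the lemmas. Suppose that Lemma 4 applies and that $qe^{\beta H}\le m^{-9}$. Put $W=m^8e^{\beta H}$, $f=(\phi-\bar\phi)^2$, $X=\|f\|_C$ and $D=D(\phi)$. By Cauchy–Schwarz, $\|\nabla f\|\le2\sqrt{nDX}$. Since $qW\le1/40$, inequalities (14)–(16) give

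$$X\le2W\sqrt{nDX}+X/40+0.42(1+W/T)R^2D.$$

Now $2W\sqrt{nDX}\le X/40+40nW^2D$, and

$$0.42WR^2/T\le m^5RW\le R^2/20+5m^{10}W^2.$$

Hence $0.95X\le(0.47R^2+6m^{10}W^2)D$, and (1) yields

$$\tau\le nR^2+m^{28}e^{2\beta H}. \tag{18}$$

It remains to choose $w$ and $H$. If a choice of $H$ below exceeds $2\sqrt n$, we replace it by $2\sqrt n$. This makes $q=0$ and only improves (18).

**PROOF OF (4).** We may assume that $\varepsilon\ge1/n$. Take $w(x)=x/R$ and $\gamma=\eta^2=4\varepsilon$. For $x\in S_0$ we have $|w|\le1+\sqrt n/R$ and, by (13), $\langle\nu,w\rangle\ge1-\varepsilon-2\sqrt n/R$. Hence $|w|\ge0.9$ and $|w-\nu|^2\le4\varepsilon$. This gives (i) and (ii), and (iii) is immediate.

Put $L=\ln(1/\eta)$ and $b=\eta^3\sqrt n$, and take $H=a\eta$ with

$$a=5120\,b/L+24\sqrt{(\ln m)/L}.$$

Then $a\ge1$, because $L\le\ln m$. We have $\beta H=80ab$ and $a^2L/32\ge80ab+9\ln m$, so (17) gives $qe^{\beta H}\le m^{-9}$. Finally,
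$$\beta H=O(b^2/L+\ln m)=O(\Lambda+\ln m),$$
and (18) implies (4). □

**PROOF OF (6).** A $\rho$-smooth body is $\rho'$-smooth for every $\rho'<\rho$, so we may assume that $20\sqrt n\le\rho\le n$. Let $\Pi$ be the nearest-point map onto $K_0+Q$. On the open set $\{h<\rho\}$ we have $h(x)=\rho-|x-\Pi x|$. This function is differentiable, so (11) forces $\nu(x)=(x-\Pi x)/|x-\Pi x|$.

Take $\gamma=\sqrt n/\rho$ and
$$w(x)=(x-\Pi x)/\rho=(1-h(x)/\rho)\,\nu(x).$$
Conditions (i) and (ii) hold because $0\le h\le\rho/10$ on $S_0$. Condition (iii) holds because $x\mapsto x-\Pi x$ is $1$-Lipschitz.

Here $\beta=80n/\rho$. With $H=320n/\rho+6\sqrt{\ln m}$ we have
$$2(H-1)^2\ge H^2/2\ge\beta H+9\ln m.$$
Thus (18) applies, with $\beta H=O(n^2/\rho^2+\ln m)$. □

## 5. Proof of (14)

We compare with a continuous problem, as in [4]. We use the Payne–Weinberger inequality [12] in its weighted form [3]: if $K'$ is a convex body of diameter at most $d$, $F$ is positive and log-concave, and $\Psi$ is Lipschitz, then

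$$\min_a\int_{K'}(\Psi-a)^2F\le\frac{d^2}{\pi^2}\int_{K'}|\nabla\Psi|^2F.$$

Take $K'=\{y:y+Q\subseteq K\}$. A cube centred in $I$ contains a point $p$ with $p+3\sqrt n\,B\subseteq K$, so the cube lies in $K'$.

Let $\Phi$ equal $\phi(x)$ on $x+Q$ for $x\in C$, and zero elsewhere. Put $\Psi(y)=\int_Q\Phi(y+\xi)\,d\xi$. Define $G_i(y)=(\Phi(y+e_i)-\Phi(y))^2$ if both points lie in cubes centred in $C$, and $G_i(y)=0$ otherwise. Let $D_i$ be the part of $D(\phi)$ coming from edges in direction $i$. Since $M\le m^{-9}$,

$$\int_{K'}G_i(y+\xi)F(y)\,dy\le1.01D_i\qquad\text{for }|\xi|\le\sqrt n.$$

For almost every $y\in K'$, the derivative $\partial_i\Psi(y)$ is the average of $\Phi(y+\xi+e_i)-\Phi(y+\xi)$ over $\xi$ in a facet of $Q$. Both points lie in $K$. Jensen's inequality therefore gives $\int_{K'}|\nabla\Psi|^2F\le1.01D(\phi)$.

Next fix $\xi\in Q$, and pass from $y\in K'$ to $y+\xi$ one coordinate at a time. The square of the $i$th change in $\Phi$ is at most $G_i(y+\xi')$, where $\xi'$ depends only on $\xi$ and $i$, and $|\xi'|\le\sqrt n$. Applying Cauchy–Schwarz and averaging over $\xi$ gives $\int_{K'}(\Phi-\Psi)^2F\le1.01nD(\phi)$.

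By the triangle inequality, a suitable $\bar\phi$ satisfies

$$\|(\phi-\bar\phi)^2\|_I\le1.01\int_{K'}(\Phi-\bar\phi)^2F\le1.01^2\,(2R/\pi+\sqrt n)^2D(\phi)\le0.42R^2D(\phi).\qquad\square$$

## 6. Proof of (15)

For each $x\in S_0$ and each $i$ with $w_i(x)\nu_i(x)>0$, send a flow

$$J(x,y)=w_i(x)^2e^{\beta h(x)}F(x)$$

from $x$ to $y=x-\operatorname{sgn}(w_i(x))e_i$. By (12), $h(x)\le h(y)\le h(x)+1$, so $y\in S$. Since $|w|\le1.1$, we have $J(x,y)\le2e^{\beta H}F_{xy}$.

Fix $x\in S_0$. Write $w=w(x)$, $\nu=\nu(x)$ and $s_i=\operatorname{sgn}w_i$, with $s_i=1$ if $w_i=0$. By (ii), the flow out of $x$ is at least $(|w|^2-\gamma)e^{\beta h(x)}F(x)$.

We bound the flow into $x$ one direction at a time. If $x+s_ie_i$ sends flow to $x$, then its depth is at most $h(x)-(s_i\nu_i)^+$, by (11) and because flow never decreases depth. Also $|w_i(x+s_ie_i)|\le|w_i|+\gamma/\sqrt n$, by (iii). If $x-s_ie_i$ sends flow to $x$, then $w_i(x-s_ie_i)$ has sign $-s_i$, so by (iii) its absolute value is at most $\gamma/\sqrt n$. The total inflow is therefore at most

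$$e^Me^{\beta h(x)}F(x)\Big(\sum_iw_i^2e^{-\beta(s_i\nu_i)^+}+2\gamma|w|+2\gamma^2\Big).$$

Coordinates with $|w_i|<1/(2\sqrt n)$ contribute at most $1/4$ to $|w|^2$. By (i), those with $|\nu_i-w_i|>|w_i|/2$ contribute at most $0.04$. The remaining coordinates contribute at least $1/2$, and each has $s_i\nu_i\ge1/(4\sqrt n)$. For them,
$$e^{-\beta s_i\nu_i}\le e^{-20\gamma}\le1-12\gamma.$$
The expression in parentheses is thus at most $|w|^2-6\gamma+3\gamma$.

Since $(e^M-1)|w|^2\le\gamma$, the net flow out of $x$ is at least $\gamma F(x)$. Points outside $S_0$ send nothing, and a point $y\in S_1$ receives at most $4ne^{\beta H}F(y)$. Multiplying net outflows by $f$ and summing, we obtain

$$\gamma\|f\|_{S_0}-4ne^{\beta H}\|f\|_{S_1}\le\sum_{x,y}J(x,y)(f(x)-f(y))\le2e^{\beta H}\|\nabla f\|.$$

As $\gamma\ge1/m$, this proves (15). □

## 7. Proof of (16)

We move towards the origin along a randomly rounded line. Given a unit vector $u$ and an integer $k=tn+j$ with $t\ge0$ and $0\le j<n$, put

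$$\mu_k=tu+(u_1,\dots,u_j,0,\dots,0),\qquad V_{k,i}=\operatorname{sgn}(u_i)\,\big\lfloor|\mu_{k,i}|+\zeta_i\big\rfloor,$$

where $\zeta_1,\dots,\zeta_n$ are independent and uniform on $[0,1)$. Then $V_0=0$, and consecutive $V_k$ are equal or adjacent. Each $V_k$ has independent coordinates and mean $\mu_k$, and

$$|V_k-tu|\le2\sqrt n,\qquad t=\lfloor k/n\rfloor. \tag{19}$$

Let $\ell=3nT$. From a source $x\in S$, choose $v$ uniformly in $x+[-\ell,\ell]^n$, set $u=v/|v|$, and let $X_k=x-V_k$ for $0\le k\le2nT$. This path stays within $3T$ of $x$. The purpose of the random $v$ is to let nearby sources share a direction.

Put $\Delta=R/m^3$, so that $\sqrt n\,\ell\le\Delta$. Call a pair $(v,y)$ *admissible* if both points are within $\Delta$ of a single point of $S$. For such a pair, $h(y)\le2\Delta$ and $|v|\le R+2\Delta$. By (13), $\langle\nu(y),v\rangle\ge r-4\Delta>0$. Hence

$$\langle\nu(y),u\rangle\ge\frac rR-\frac6{m^3}\ge\frac1{2m}. \tag{20}$$

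Define $q$ to be the supremum of $\Pr(\langle\nu(y),V_k\rangle<-H)$ over all $k$ and all admissible pairs. In this probability $v$ is fixed and only the $\zeta_i$ are random.

We claim that every grid centre $y$ satisfies

$$\sum_{x\in S}\sum_k\Pr\nolimits_x(X_k=y)\le m^3,\qquad\sum_{x\in S}\sum_k\Pr\nolimits_x\big(X_k=y,\ \langle\nu(y),V_k\rangle<-H\big)\le m^3q. \tag{21}$$

Given $v$, $k$ and the $\zeta_i$, the only possible source is $y+V_k$. The first sum therefore equals

$$(2\ell)^{-n}\int\sum_k\Pr\big(y+V_k\in S,\ |v-y-V_k|_\infty\le\ell\big)\,dv.$$

The integrand vanishes unless $|v-y|_\infty\le\ell+3T$, a region of volume at most $e(2\ell)^n$.

Fix such a $v$. If the $k$th term is nonzero and $t=\lfloor k/n\rfloor$, then by (19) both $(v,y)$ and $(v,y+tu)$ are admissible, and
$$-2\sqrt n\le h(y+tu)\le5\sqrt n.$$
If $t<t'$ are two such values, then (11) and (20) give
$$h(y+t'u)\le h(y+tu)-(t'-t)/(2m).$$
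Thus $t'-t\le14m\sqrt n$, and at most $n(14m\sqrt n+1)\le m^3/e$ terms are nonzero. Each term is at most $1$. When the extra event is included, each is at most $q$. This proves (21).

Now let $x\in S_1$. Independently choose $k^*$ uniformly from $\{n(T+1),n(T+2),\dots,2nT\}$. Follow the path until step $k^*$, but stop early at its last point before leaving $C$, should it leave. Call the final point $Y$.

If the path is not stopped early, then (11), (19) and (20) give

$$h(Y)\ge h(x)+\langle\nu(Y),V_{k^*}\rangle\ge T/(2m)-2\sqrt n\ge3\sqrt n,$$

so $Y\in I$. If it is stopped early, then $Y$ is adjacent to a point $y=X_k$ with $h(y)<0$. Since $h(x)\ge H$, inequality (11) at $y$ gives $\langle\nu(y),V_k\rangle<-H$.

Summing over the sources in $S_1$, we obtain three bounds from (21).

- The expected number of traversals of any edge is at most $2m^3$.
- The total probability of finishing at a given point of $I$ without an early stop is at most $m^3/T$.
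- The total probability of an early stop at a given point of $C$ is at most $2nm^3q$.

Finally, $f(x)$ is at most $f(Y)$ plus the sum of the absolute changes of $f$ along the path. The density $F$ varies along the path by a factor at most $e^{6MT}\le2$. Multiplying by $F(x)$, taking expectations and summing over $x\in S_1$ gives (16). □

## 8. Estimation of $q$

Fix an admissible pair $(v,y)$ and a step $k$. Write $\nu=\nu(y)$ and $t=\lfloor k/n\rfloor$.

By (19) and (20), $\langle\nu,V_k\rangle\ge-2\sqrt n$. So $q=0$ when $H=2\sqrt n$.

The mean of $\langle\nu,V_k\rangle$ is at least $t\langle\nu,u\rangle-1$. Its independent summands have ranges of length at most $|\nu_i|$, and $|\nu|\le1$. Hoeffding's inequality [5] gives

$$\Pr\big(\langle\nu,V_k\rangle\le t\langle\nu,u\rangle-1-s\big)\le e^{-2s^2}\qquad(s\ge0). \tag{22}$$

In particular, $q\le e^{-2(H-1)^2}$ for $H\ge1$.

It remains to prove (17). Under its hypotheses, (20) gives $\langle\nu,u\rangle\ge1-2\varepsilon$, so $|\nu-u|\le\eta$. If $t\ge a/\sqrt\eta$, then $t\langle\nu,u\rangle-1\ge t/4$. In this case (22) bounds the probability in question by

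$$e^{-t^2/8}\le e^{-a^2/(8\eta)}\le\eta^{a^2/32}.$$

Suppose instead that $t<a/\sqrt\eta$. After reflecting coordinates, we may assume that $u\ge0$, and hence $V_k\ge0$. Let $N=\{i:\nu_i<0\}$ and $\Xi=\sum_{i\in N}|\nu_i|V_{k,i}$. Then $\langle\nu,V_k\rangle\ge-\Xi$. For $i\in N$ we have $|\nu_i|+u_i=|\nu_i-u_i|$. Consequently

$$\sum_{i\in N}\nu_i^2\le\eta^2,\qquad\mathbb E\Xi\le(t+1)\sum_{i\in N}|\nu_i|u_i\le\frac{(t+1)\eta^2}4\le\frac{H\sqrt\eta}2.$$

Let $V$ be a random variable with mean $\mu\ge0$ and values in $\{\lfloor\mu\rfloor,\lfloor\mu\rfloor+1\}$. For $s\ge0$ and $L_0>0$,

$$\ln\mathbb Ee^{sV}\le e^{L_0}\mu s+s^2/L_0.$$

Indeed, if $s\le L_0$, the left side is at most $s\lfloor\mu\rfloor+(\mu-\lfloor\mu\rfloor)(e^s-1)\le e^{L_0}\mu s$. If $s>L_0$, it is at most $s\mu+s\le s\mu+s^2/L_0$.

Apply this with $L_0=\frac12\ln(1/\eta)$ and $s=\theta|\nu_i|$, where $\theta>0$. By independence and Markov's inequality,

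$$\Pr(\Xi>H)\le\exp\big(-\theta H/2+\theta^2\eta^2/L_0\big).$$

The choice $\theta=HL_0/(4\eta^2)$ makes the right side $e^{-a^2L_0/16}=\eta^{a^2/32}$. This proves (17), and completes the proofs of Lemma 5 and of both theorems. □

## 9. Conclusion

For nearly round bodies and for smooth bodies, the worst-case cost of the boundary on a fine grid is now determined up to polynomial factors and a constant in the exponent. We have not optimised the powers of $m$ in (2), (4) and (6). The body of Theorem 1(a) defeats every translation of the grid, but its construction uses the directions of the axes. We do not know whether a nearly round body can remain slow under a uniformly random rotation of the grid.
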